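\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[textwidth=5.8in,textheight=8.3in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\a{\alpha}
\def\e{\epsilon}
\def\E{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\X{\mathbb{X}}
\def\PS{\mathrm{PSPACE}}
\def\PNP{\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}}
\title{Finite-Horizon Inventory Control with Setup Costs and Backorders is PSPACE-Complete for all Rational Discount Factors Greater than One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\textit{This paper studies finite-horizon periodic-review single-commodity inventory problems with a setup cost, linear holding and backordering costs, and i.i.d.\ demand taking finitely many integer values. For discount factors $\a\le1$, two thresholds describe an optimal decision rule. The paper shows that this structure disappears for every rational $\a>1$. Given a quantified Boolean formula with $k$ free variables, we construct in polynomial time a stationary model in which, on $2^k$ consecutive inventory levels, it is optimal to order exactly where the formula is true. With the data written in binary and the horizon in unary, deciding whether to order is PSPACE-complete, and optimal decision rules have circuits of polynomial size if and only if $\PS\subseteq\mathrm{P/poly}$. Unconditionally, the set of states at which an order must be placed can consist of exponentially many intervals. The paper also treats undiscounted problems with independent, not identically distributed demands. For them a single increase of the setup cost in the last period, by any fixed rational factor, already makes the ordering decision PSPACE-complete.}
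\end{abstract}

\noindent\textbf{Keywords:} inventory control, finite horizon, discount factor, $(s,S)$ policy, computational complexity.

\section{Introduction}\label{sec:intro}

The optimality of $(s,S)$ policies for periodic-review inventory problems rests on an assumption about time: the discounted setup cost must not increase from one period to the next. In a stationary model this means that the discount factor $\a$ is at most $1$. Discount factors $\a>1$ are meaningful over a finite horizon, where they describe costs that grow faster than the interest rate. This paper asks what takes the place of $(s,S)$ policies in that case.

The model goes back to Arrow et al.~\cite{AHM}. Scarf~\cite{Scarf} proved the finite-horizon theorem by means of $K$-convexity. Iglehart~\cite{Ig} and Veinott and Wagner~\cite{VW} treated infinite horizons and discrete demand, and Veinott~\cite{V66} gave another proof, also under the assumption that discounted setup costs do not increase. Feinberg and Lewis~\cite{FLe} allowed arbitrary demand distributions. Feinberg and Liang~\cite{FL} set out to describe optimal policies for all discount factors. They concluded that at each step either an $(s,S)$ rule or the rule that never orders is optimal. This conclusion is correct for $\a\le1$, but it fails for $\a>1$; see Example~\ref{ex} below.

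In other models where $(s,S)$ policies fail, weaker structures have been found. Examples are the multiple $(s,S)$ policies of Boylan~\cite{Boy}, the generalized $(s,S)$ policies of Porteus~\cite{Por}, and the $X$--$Y$ band of Chen and Lambrecht~\cite{CL} for bounded orders; see also Rossi et al.~\cite{RCT}. One might expect a short description of optimal policies for $\a>1$ as well, at least when $\a$ is close to $1$.

The closest complexity result that we know is due to Halman et al.~\cite{Hal}. They proved that single-item stochastic inventory control with independent, not identically distributed demands is \#P-hard. Their model has convex costs, and its optimal policies have a simple form. PSPACE-hardness is known for richer stochastic problems; see Papadimitriou~\cite{Pap}, Papadimitriou and Tsitsiklis~\cite{PT}, and Dyer and Stougie~\cite{DS}. Balaji et al.~\cite{Bal} proved EXPTIME-completeness for general finite Markov decision processes with the horizon written in binary, by making value iteration execute a program. We follow the same general idea. Here, however, the transition graph cannot be chosen: the state is one fully observed number, and the same demand distribution acts at all states and times.

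This paper proves that, for each rational $\a>1$, every set defined by a quantified Boolean formula is, on an interval of inventory levels, the set where ordering is optimal in a stationary model of polynomial size with linear costs. Deciding whether to order is therefore PSPACE-complete. Unless $\PS\subseteq\mathrm{P/poly}$, no class of decision rules that have short descriptions and can be evaluated efficiently always contains an optimal one. We also give upper and lower bounds, both exponential, on the largest number of ordering intervals. Finally, if the demand distribution may vary in time, then one violation of Scarf's assumption in an undiscounted problem suffices for PSPACE-completeness. All these results concern exact optimality, and the hardness results use numbers written in binary.

Section~\ref{sec:model} defines the model. Section~\ref{sec:known} recalls what is known for $\a\le1$. Section~\ref{sec:structure} describes the ordering sets that occur for $\a>1$. Section~\ref{sec:complexity} determines the complexity of optimal policies and values. Section~\ref{sec:single} deals with a single increase of the setup cost.

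\section{Model definition}\label{sec:model}

Let $x^+:=\max\{x,0\}$ and $x^-:=\max\{-x,0\}$. The state space is $\X=\R$ or $\X=\Z$. At step $t=0,\ldots,N-1$ the controller sees the inventory level $x_t\in\X$ and orders a nonnegative amount $a_t\in\X$, which arrives at once. Unmet demand is backlogged, so $x_{t+1}=x_t+a_t-D_{t+1}$. The data are:
\begin{enumerate}
\item a setup cost $K>0$ and a unit ordering cost $\bar c>0$;
\item a holding/backordering cost $h(x)=h_+x^++h_-x^-$, where $h_+,h_->0$;
\item i.i.d.\ demands $D_1,D_2,\ldots$, distributed as a random variable $D$ with $m<\infty$ nonnegative integer values, the largest of which is $M>0$;
\item a discount factor $\a\ge0$ and a horizon $N\ge1$.
\end{enumerate}
The objective is to minimize
\[
\E\Big[\sum_{t=0}^{N-1}\a^t\big(KI_{\{a_t>0\}}+\bar ca_t+h(x_{t+1})\big)\Big].
\]
The optimal $t$-horizon values $v_t$ satisfy $v_0=0$ and
\begin{align}
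v_{t+1}(x)&=\min_{a\ge0}\{KI_{\{a>0\}}+G_t(x+a)\}-\bar cx,\label{eq:v}\\
G_t(y)&=\bar cy+\E[h(y-D)]+\a\E[v_t(y-D)];\label{eq:G}
\end{align}
see, e.g., \cite{FLe}. An action is \emph{optimal at step $0$} at a state $x$ if it attains the minimum in \eqref{eq:v} with $t=N-1$. Every optimal policy starts with such an action. The \emph{ordering set} consists of the states at which $a=0$ is not optimal at step $0$.

In the spirit of Veinott and Wagner~\cite{VW}, we combine the linear parts of the costs. Let $H:=h_++h_-$, so that $h(x)=h_+x+Hx^-$, and define
\begin{equation}\label{eq:pu}
p_t:=\bar c+h_+\sum_{i=0}^t\a^i,\qquad
u_t(x):=v_t(x)-h_+\sum_{i=0}^{t-1}\a^i\big(x-(i+1)\E[D]\big).
\end{equation}
Thus $p_t$ is the cost of buying a unit and holding it for $t+1$ periods. Substitution in \eqref{eq:v} and \eqref{eq:G} gives $u_0=0$ and
\begin{equation}\label{eq:u}
u_{t+1}(x)=\min_{a\ge0}\big\{KI_{\{a>0\}}+p_ta+\E[H(D-x-a)^++\a u_t(x+a-D)]\big\},
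\end{equation}
with the same minimizers as in \eqref{eq:v}.

In computational statements, the costs and probabilities are rational and the initial state is an integer. These numbers and the list of demand values are written in binary, and $N$ is written in unary. For complexity classes we refer to Arora and Barak~\cite{AB}.

\section{Optimality of $(s,S)$ policies for $\a\le1$}\label{sec:known}

An $(s,S)$ rule, where $s\le S$, orders up to the level $S$ at the states $x<s$ and does not order at the other states. The following statement is the part of the known theory that we need.

\begin{theorem}[Scarf \cite{Scarf}; Feinberg and Liang {\cite[Theorem 4.2]{FL}}]\label{thm:known}
If $\a\in[0,1]$, then there is an optimal policy that at each step either follows an $(s,S)$ rule or does not order at any state.
\end{theorem}

In \cite[Theorems 3.4(i) and 4.2]{FL} this conclusion is stated also for $\a>1$. The argument in \cite[Lemma 4.7]{FL} passes from $K$-convexity of $v_t$ to $K$-convexity of $G_t$. However, \eqref{eq:G} gives only $\a K$-convexity of $G_t$, which is weaker if $\a>1$. The results of \cite{FL} for $\a\le1$ are not affected.

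\begin{example}\label{ex}\rm
Let $\X=\Z$, $\a=2$, $N=2$, $K=10$, $\bar c=h_+=1$, and $h_-=23$. Let $D$ take the values $0,4,5$ with probabilities $\frac14,\frac14,\frac12$. Then $v_1(x)=16.5-x$ for $x\le4$ and $v_1(x)=x-3.5$ for $x\ge5$. The values $G_1(5),\ldots,G_1(10)$ are
\[
31.5,\quad32.5,\quad33.5,\quad34.5,\quad30.5,\quad22.5,
\]
and $G_1$ increases after $10$. Since $K+G_1(10)=32.5$, every optimal policy orders at $x=7$ and does not order at $x=5$. Hence no $(s,S)$ rule is optimal at step $0$.
\end{example}

\section{Structure of optimal policies for $\a>1$}\label{sec:structure}

Consider a quantified Boolean formula
\[
\Phi(j)=Q_1y_1\cdots Q_ry_r\ \varphi(j,y_1,\ldots,y_r),\qquad Q_i\in\{\exists,\forall\},\quad r\ge1,
\]
whose $k\ge0$ free variables are the binary digits of $j\in\{0,\ldots,2^k-1\}$. The following theorem is the main result of the paper. It holds for both state spaces.

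\begin{theorem}\label{thm:main}
Let $\a>1$, $\bar c>0$, and $h_+>0$ be rational, and let $\Phi$ have $k$ free variables. In time polynomial in the total length of $\Phi,\a,\bar c,h_+$, one can compute costs $K>0$ and $h_->\bar c$, a demand distribution, a horizon $N$, and an integer $x^*\in[0,NM-2^k]$ with the following property. For each $j=0,\ldots,2^k-1$, the optimal action at step $0$ at the state $x^*+j$ is unique, and
\begin{enumerate}[(i)]
\item if $\Phi(j)$ is true, then it is to order up to the level $NM$;
\item if $\Phi(j)$ is false, then it is not to order.
\end{enumerate}
\end{theorem}

The next theorem counts ordering intervals. For $\X=\Z$, an interval is a set of consecutive integers.

\begin{theorem}\label{thm:count}
The following statements hold:
\begin{enumerate}[(i)]
\item for every $\a\ge0$, the ordering set is a union of fewer than $\binom{N+m}{N}$ intervals;
\item for every real $\a>1$ and all integers $N\ge3$ and $\ell\ge2$, there is a model with $m\le(\ell+2)N$ in which, for every nonrandomized optimal policy, the states where it orders at step $0$ form more than $\ell^{N-2}$ intervals.
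\end{enumerate}
\end{theorem}

For $m\le(\ell+2)N$ the bound in (i) is at most $(e(\ell+3))^N$. Thus the logarithms of the two bounds are asymptotically equal as $N,\ell\to\infty$. Table~\ref{tab} summarizes these results together with those of Section~\ref{sec:complexity}.

\begin{table}[ht]
\centering
\caption{The finite-horizon problem for a fixed rational discount factor.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
 & \multicolumn{1}{c|}{$0\le\a\le1$} & \multicolumn{1}{c|}{$\a>1$}\\
\hline
Ordering intervals needed & at most one & can be exponentially many\\
\hline
Polynomial-size circuits & always exist & always exist if and only if\\
for optimal rules & & $\PS\subseteq\mathrm{P/poly}$\\
\hline
Deciding whether to order & in $\PNP$\rule{0pt}{2.8ex} & PSPACE-complete\\
\hline
\end{tabular}
\end{table}

\begin{remark}\rm
The inequality $h_->\bar c$ in Theorem~\ref{thm:main} is the usual condition on backordering costs; see \cite[Condition 3.3]{FL}. The horizon in our construction depends only on $\Phi$. One may therefore take $\a=1+2^{-N}$, in which case the costs hardly change over the whole horizon. The construction uses exponentially large demands and exponentially small probabilities, and the two competing actions have very close costs. It says nothing about approximately optimal policies.
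\end{remark}

The proofs are based on several lemmas. The first one describes the structure that is present for all discount factors. Let $\Sigma_t$ be the set of sums of at least one and at most $t+1$ demand values, with repetitions allowed.

\begin{lemma}\label{lm:concave}
Let $\a\ge0$. The minimum in \eqref{eq:v} is attained at $a=0$ or at an action with $x+a\in\Sigma_t$. The states at which it is not attained at $a=0$ form at most $|\Sigma_t|$ intervals. At integer points, the functions $v_t$ and $G_t$ are the same for $\X=\R$ and $\X=\Z$.
\end{lemma}

\begin{proof}
Let $\X=\R$. We show by induction that $G_t$ is concave on each closed interval whose interior does not meet $\Sigma_t$, and that it is affine with slope $p_t$ on $[(t+1)M,\infty)$. This is clear for $t=0$. Assume it for $t$. Take $y'\in\Sigma_t$, let $y''$ be the preceding point of $\Sigma_t$ or $-\infty$, and let $\mu:=\min\{G_t(y):y\in\Sigma_t,\ y\ge y'\}$. For $y''\le x\le y'$, concavity gives $\min_{y\ge x}G_t(y)=\min\{G_t(x),\mu\}$, and so
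\[
v_{t+1}(x)+\bar cx=\min\{G_t(x),K+\mu\}.
\]
Hence $v_{t+1}$ is concave between $y''$ and $y'$, and the states there with $G_t(x)>K+\mu$ form an interval. For $x\ge(t+1)M$ the action $a=0$ is optimal. Now \eqref{eq:G} gives the induction claim for $t+1$. The first two assertions follow. Since $\Sigma_t\subset\Z$, induction also gives the last assertion, and with it the case $\X=\Z$.
\end{proof}

We next introduce the computations that the optimality equation will perform.

\begin{definition}
A \emph{scheme} of length $n\ge2$ is a sequence of \emph{layers} $(\Lambda_t,\theta_t)$, $t=2,\ldots,n$, where $\Lambda_t\subset\Z$ is finite and nonempty and $\theta_t\in\{0,\frac12,1\}$. It defines the following functions on $\Z$:
\begin{equation}\label{eq:scheme}
f_1(x):=1-|x|,\qquad f_t(x):=\sum_{d\in\Lambda_t}f_{t-1}^+(x-d)-\theta_t.
\end{equation}
\end{definition}

A scheme applies the same operation at all points, and this operation is monotone and convex. It can nevertheless evaluate quantifiers. The proof uses two standard devices: the digit encoding for subset sums (Karp~\cite{Karp}) and the representation of a disjunction as a sum over mutually exclusive cases.

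\begin{lemma}\label{lm:qbf}
Given $\Phi$, one can compute in polynomial time a scheme and an integer $x^\circ\ge0$ such that, for $0\le j<2^k$, the value $f_n(x^\circ+j)$ is $-\frac12$ if $\Phi(j)$ is true and $\frac12$ if $\Phi(j)$ is false.
\end{lemma}

\begin{proof}
A \emph{record} of length $i\le r$ consists of $j$ and of triples of bits $(\beta_{l,0},\beta_{l,1},y_l)$, $l=1,\ldots,i$. Its \emph{claims} are $\gamma_0:=0$ and $\gamma_l:=\beta_{l,y_l}$. The record is \emph{consistent} if, for each $l\le i$,
\[
\gamma_{l-1}=\beta_{l,0}\vee\beta_{l,1}\ \text{ if }Q_l=\exists,\qquad
\gamma_{l-1}=\beta_{l,0}\wedge\beta_{l,1}\ \text{ if }Q_l=\forall.
\]
Put $\chi_i(\omega):=1$ if the record $\omega$ of length $i$ is consistent and $\gamma_i$ is the truth value of $Q_{i+1}y_{i+1}\cdots Q_ry_r\,\varphi$ at $(j,y_1,\ldots,y_i)$. Otherwise put $\chi_i(\omega):=0$. Thus $\chi_0(j)=1$ exactly when $\Phi(j)$ is false. For a record $\omega$ of length $i-1$,
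\begin{equation}\label{eq:chi}
\chi_{i-1}(\omega)=\sum_{\beta_0,\beta_1\in\{0,1\}}\big(\chi_i(\omega,\beta_0,\beta_1,0)+\chi_i(\omega,\beta_0,\beta_1,1)-1\big)^+.
\end{equation}
Indeed, a summand vanishes unless $\beta_0$ and $\beta_1$ are the truth values of the subformulas with $y_i=0$ and $y_i=1$. For this pair it equals $\chi_{i-1}(\omega)$.

Identify the records of length $i$ with the integers in $[0,2^k8^i)$. The record of length $0$ is $j$, and appending the $i$th triple $(\beta_0,\beta_1,y)$ adds $B_i(\beta_0+2\beta_1+4y)$, where $B_i:=2^k8^{i-1}$.

The function $\chi_r$ involves no quantifiers. So we can construct a circuit of NAND gates of polynomial size that computes it from the $k+3r$ binary digits of $\omega$. Introduce a $0$--$1$ variable for each input, and two such variables $g,g'$ for each gate, where $g$ is the output of the gate. For a gate with inputs $g_1,g_2$, write the equation $g_1+g_2+2g+g'=3$. It determines $g$ and $g'$ uniquely, and it forces $g=\mathrm{NAND}(g_1,g_2)$. Add the equation stating that the output of the circuit is $1$. Write the resulting system as $\sum_\nu c_{l\nu}\zeta_\nu=c_l$, $l=0,1,\ldots$, with $0$--$1$ unknowns $\zeta_\nu$. Put
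\[
x^\circ:=2^{k+3r}\sum_l8^lc_l,\qquad d_\nu:=o_\nu+2^{k+3r}\sum_l8^lc_{l\nu}>0,
\]
where $o_\nu=2^i$ if $\zeta_\nu$ is the input digit of weight $2^i$, and $o_\nu=0$ for the other variables. The left-hand sides of the equations are at most $5$, so there are no carries. Hence, for $0\le\omega<2^{k+3r}$, the equation $\sum_\nu d_\nu\zeta_\nu=x^\circ+\omega$ has exactly $\chi_r(\omega)$ solutions.

The function $f_1^+$ is the indicator of $\{0\}$. After the layers $(\{0,d_\nu\},0)$, one for each $\nu$, the current function $f_t^+$ counts subset sums. Its value at $x^\circ+\omega$ is therefore $\chi_r(\omega)$. For $i=r,\ldots,1$, append the layers
\[
(\{0,-4B_i\},1)\qquad\text{and}\qquad(\{0,-B_i,-2B_i,-3B_i\},0).
\]
By \eqref{eq:chi}, they turn the values $\chi_i(\omega)$, $0\le\omega<8B_i$, into the values $\chi_{i-1}(\omega)$, $0\le\omega<B_i$. The last layer $(\{0\},\frac12)$ gives $f_n(x^\circ+j)=\chi_0(j)-\frac12$.
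\end{proof}

Now we construct a stationary inventory model that executes a scheme. With $t+1$ periods left, we measure the inventory by its deficit $z$ from the level $(t+1)M$, which covers all the remaining demand. Layer $t$ is assigned a window of deficits around a number $A_t$. Ordering is optimal in this window whenever at most $t$ periods are left. With exactly $t+1$ periods left, the costs of ordering and of waiting are balanced there, except for a term that comes from the preceding window.

Fix $\a>1$, $\bar c$, $h_+$, a scheme, and an integer $R_n\ge1$. Define $R_{t-1}:=R_t+\max_{d\in\Lambda_t}|d|$ for $t=n,\ldots,2$, and put $R:=R_1$. Let $\kappa_t:=p_t-p_{t-1}=h_+\a^t$ and
\begin{gather*}
A_0:=\Big\lceil\frac{5\a R}{\a-1}\Big\rceil,\qquad A_t:=5^tA_0,\qquad M:=2A_n,\\
K:=p_{n+1}M^2,\qquad b:=p_0+\frac K{2R},\qquad h_-:=\a b-h_+.
\end{gather*}
Then $A_0>5R$, $H=\a b$, and $h_->p_0-h_+=\bar c$.

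We describe the demand through $Y:=M-D$. Apart from $0$ and $M$, the values of $Y$ form a set $\Xi$, which is divided into $n$ groups. Group $1$ consists of $2A_0$ and $A_1$. Group $t\ge2$ consists of
\[
2A_{t-1},\qquad 4A_{t-1}-d\quad(d\in\Lambda_t),\qquad A_t-R.
\]
All these points are distinct. Group $t$ lies in $[2A_{t-1},A_t]$, and its last point is its largest one. Let $\Xi_t$ be the union of groups $1,\ldots,t$ without the last point of group $t$. We define weights $w(\xi)$, $\xi\in\Xi$, and write $W_t:=\sum_{\xi\in\Xi_t}w(\xi)$. For group $1$, set
\begin{gather}
w(2A_0)\,[K+p_0(A_1-1-2A_0)]=\kappa_1(A_1-1),\label{eq:level1}\\
\e_1:=\kappa_1-p_0W_1,\qquad b\,w(A_1)=2\e_1.\label{eq:slope1}
\end{gather}
For $t\ge2$, give each point $4A_{t-1}-d$ the weight $\delta_t:=\kappa_1/(K|\Lambda_t|)$, and put $\e_t:=\delta_t\e_{t-1}$. Then determine $w(2A_{t-1})$ and $w(A_t-R)$, in this order, from
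\begin{gather}
\sum_{\xi\in\Xi_t}w(\xi)\,[K+p_{t-1}(A_t-R-\xi)]=\kappa_t(A_t-R)+\e_t\theta_t,\label{eq:level}\\
b\,w(A_t-R)=\kappa_t-p_{t-1}W_t.\label{eq:slope}
\end{gather}

\begin{lemma}\label{lm:weights}
All the weights are positive, and their sum is less than $\a-1$. For $t=1,\ldots,n$,
\begin{equation}\label{eq:W}
0<\e_t\le\kappa_1,\qquad\kappa_t(A_t-R-1)\le KW_t\le\kappa_tA_t.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $t$, and we also show that the total weight of groups $1,\ldots,t$ is at most $\kappa_t(A_t+4R)/K$. Since $p_nA_n\le K/(4A_n)$, each expression in square brackets in \eqref{eq:level1} and \eqref{eq:level} lies between $K$ and $K+K/(4A_n)$.

Clearly $w(2A_0)>0$. Let $t\ge2$. Then $0<\e_t\le\kappa_1$, because $0<\delta_t\le1$. The points of $\Xi_t$ other than $2A_{t-1}$ have total weight at most
\[
\big(\kappa_{t-1}(A_{t-1}+4R)+\kappa_1\big)/K\le2\kappa_tA_{t-1}/K.
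\]
They contribute at most $4\kappa_tA_{t-1}<\kappa_t(A_t-R)$ to the left-hand side of \eqref{eq:level}. Hence $w(2A_{t-1})>0$.

For each $t\ge1$, the right-hand side of \eqref{eq:level1} or \eqref{eq:level} lies between $\kappa_t(A_t-R)$ and $\kappa_tA_t$. Therefore $KW_t\le\kappa_tA_t$ and
\[
\kappa_t(A_t-R)\le KW_t+KW_t/(4A_n)\le KW_t+\kappa_t.
\]
Also $p_{t-1}W_t\le p_nA_n\kappa_t/K<\kappa_t$. Thus $0<\e_1\le\kappa_1$, and the last weight of group $t$ is positive and at most $2\kappa_t/b<4R\kappa_t/K$. This completes the induction. The sum of all the weights is at most $2p_nA_n/K\le1/(2A_n)<\a-1$.
\end{proof}

By Lemma~\ref{lm:weights}, we can define the demand distribution by
\[
\PR(Y=0):=1/\a,\qquad\PR(Y=\xi):=w(\xi)/\a\quad(\xi\in\Xi),
\]
with the remaining probability assigned to $Y=M$. Let $V_t(z):=u_{t+1}((t+1)M-z)$, so that $V_{-1}=0$. Equation \eqref{eq:u} becomes
\begin{align}
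V_t(z)&=\min_{a\ge0}\{KI_{\{a>0\}}+p_ta+C_t(z-a)\},\label{eq:V}\\
C_t(z)&:=\E[H(z-Y-tM)^++\a V_{t-1}(z-Y)].\label{eq:C}
\end{align}
By induction, these functions are nonnegative and vanish for $z\le0$. In particular,
\begin{equation}\label{eq:C2}
C_t(z)=V_{t-1}(z)+\sum_{\xi\in\Xi}w(\xi)V_{t-1}(z-\xi),\qquad t\ge1,\ z\le M.
\end{equation}
Let $\psi(z):=\min\{bz,K+p_0z\}$. The two expressions in this minimum are equal at $z=2R$.

\begin{lemma}\label{lm:stop}
Let $0\le t\le n+1$ and $0<z\le(n+2)M$. Among the actions $a>0$ in \eqref{eq:V}, the unique best one is $a=z$, and
\begin{equation}\label{eq:stop}
V_t(z)=\min\{K+p_tz,\ C_t(z)\}\ge\psi(z).
\end{equation}
The last inequality is an equality if $t=0$ or $z\le2R$.
\end{lemma}

\begin{proof}
Since $M\ge2R(n+2)$, we have
\begin{equation}\label{eq:big}
K\ge(n+2)Mp_{n+1},\qquad b>(n+2)p_{n+1}.
\end{equation}
So $\psi(z)>p_tz$ in the stated range. Suppose that $C_t\ge\psi$ in this range. The action $a=z$ costs $K+p_tz$. An action $a>z$ costs more. So does an action $a\in(0,z)$, because $C_t(z-a)>p_t(z-a)$. This gives \eqref{eq:stop}. The event $Y=0$ in \eqref{eq:C} shows that $C_0(z)\ge bz\ge\psi(z)$ and $C_{t+1}\ge V_t$. Hence \eqref{eq:stop} follows by induction.

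All positive values of $Y$ exceed $2R$. For $z\le2R$ we therefore have $C_0(z)=bz$ and $C_{t+1}(z)=V_t(z)$, so $V_t(z)=bz$. For $z\ge2R$ we have $V_0(z)\le K+p_0z=\psi(z)$.
\end{proof}

\begin{lemma}\label{lm:dormant}
Let $1\le t\le n$ and $2A_{t-1}+2R\le z\le A_t+R$. Then $V_i(z)=K+p_iz$ for $i=0,\ldots,t-1$.
\end{lemma}

\begin{proof}
For $i=0$ this is contained in Lemma~\ref{lm:stop}. Let $1\le i<t$, and assume the claim for $i-1$. If $\xi\le2A_{t-1}$, then $z-\xi\ge2R$, and so $V_{i-1}(z-\xi)\ge K$. These points $\xi\in\Xi$ have total weight $W_t-\kappa_1/K$. By \eqref{eq:C2} and \eqref{eq:W},
\[
C_i(z)-V_{i-1}(z)\ge\kappa_t(A_t-R-2)\ge\a\kappa_i(A_t-3R)\ge\kappa_i(A_t+R)\ge\kappa_iz,
\]
where the third inequality holds because $(\a-1)A_t\ge4\a R$. Thus $C_i(z)\ge K+p_iz$, and \eqref{eq:stop} gives the claim for $i$.
\end{proof}

Let $\Delta_t(z):=K+p_tz-C_t(z)$. In the range of Lemma~\ref{lm:stop}, the unique optimal action is $a=z$ if $\Delta_t(z)<0$, and it is $a=0$ if $\Delta_t(z)>0$. Moreover,
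\begin{equation}\label{eq:VD}
V_t(z)=K+p_tz-\Delta_t^+(z).
\end{equation}

\begin{lemma}\label{lm:sim}
For $t=1,\ldots,n$ and all integers $x$ with $|x|\le R_t$,
\[
\Delta_t(A_t-x)=\e_tf_t(x).
\]
\end{lemma}

\begin{proof}
Put $z:=A_t-x\le M$. The points of the groups after group $t$ exceed $z$, so they contribute nothing to \eqref{eq:C2}.

Let $t=1$. By Lemma~\ref{lm:stop},
\[
\Delta_1(z)=\kappa_1z-w(2A_0)[K+p_0(z-2A_0)]-b\,w(A_1)(z-A_1)^+.
\]
By \eqref{eq:level1} and \eqref{eq:slope1}, the first two terms form an affine function of $z$ that has slope $\e_1$ and vanishes at $A_1-1$. Hence $\Delta_1(z)=\e_1(1-x)-2\e_1x^-=\e_1(1-|x|)$.

Let $t\ge2$, and assume the claim for $t-1$. There are three kinds of terms in \eqref{eq:C2}.
\begin{enumerate}[(a)]
\item If $0\le\xi\le2A_{t-1}$, then $3A_{t-1}-R\le z-\xi\le A_t+R$. By Lemma~\ref{lm:dormant}, $V_{t-1}(z-\xi)=K+p_{t-1}(z-\xi)$.
\item If $\xi=4A_{t-1}-d$ with $d\in\Lambda_t$, then $z-\xi=A_{t-1}-(x-d)$ and $|x-d|\le R_{t-1}$. By \eqref{eq:VD} and the induction assumption,
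\[
V_{t-1}(z-\xi)=K+p_{t-1}(z-\xi)-\e_{t-1}f_{t-1}^+(x-d).
\]
\item If $\xi=A_t-R$, then $0\le z-\xi\le2R$, and $V_{t-1}(z-\xi)=b(z-\xi)$.
\end{enumerate}
Consequently,
\begin{align*}
\Delta_t(z)={}&\kappa_tz-\sum_{\xi\in\Xi_t}w(\xi)[K+p_{t-1}(z-\xi)]-b\,w(A_t-R)\cdot(z-A_t+R)\\
&+\e_t\sum_{d\in\Lambda_t}f_{t-1}^+(x-d).
\end{align*}
The first line on the right is affine in $z$. Its slope is zero by \eqref{eq:slope}, and its value at $z=A_t-R$ is $-\e_t\theta_t$ by \eqref{eq:level}. The claim follows from \eqref{eq:scheme}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply the construction to the scheme of Lemma~\ref{lm:qbf}, with $R_n:=x^\circ+2^k$. Put $N:=n+1$ and $x^*:=NM-A_n+x^\circ$. At step $0$ the state $x^*+j$ has the deficit $z=A_n-(x^\circ+j)$. By Lemma~\ref{lm:sim}, $\Delta_n(z)$ equals $-\e_n/2$ if $\Phi(j)$ is true and $\e_n/2$ otherwise. This proves (i) and (ii).

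The numbers $p_t,A_t,K,b,\delta_t,\e_t$ have polynomial length. The remaining weights solve a nonsingular triangular linear system whose coefficients have polynomial length. Hence the construction takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Statement (i) follows from Lemma~\ref{lm:concave}, since $|\Sigma_{N-1}|<\binom{N+m}N$.

For (ii), observe that the construction and Lemmas~\ref{lm:weights}--\ref{lm:sim} do not require $\a$ to be rational. Let $n:=N-1$ and $\Lambda_t:=\{2i\ell^{t-2}:i=0,\ldots,\ell-1\}$. Let $\theta_t:=0$ for $t<n$, $\theta_n:=\frac12$, and $R_n:=2\ell^{N-2}$. By the uniqueness of expansions in base $\ell$, on the integers $-1,0,\ldots,R_n-1$ the function $f_n$ equals $\frac12$ at even points and $-\frac12$ at odd points. By Lemma~\ref{lm:sim}, there are $\ell^{N-2}+1$ states at which an order must be placed, and they are separated by states at which it must not be placed. The number of demand values is $4+(\ell+2)(N-2)\le(\ell+2)N$.
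\end{proof}

\section{Complexity of optimal policies and values}\label{sec:complexity}

In this section $\a$ is a fixed rational number. In view of Lemma~\ref{lm:concave}, we take $\X=\Z$. The \emph{ordering problem} asks whether a given state belongs to the ordering set of a given model. The \emph{value problem} asks whether $v_N(x)$ is at most a given rational number.

We use the following form of the theorem of Stockmeyer and Meyer~\cite{SM}; see \cite[Section 4.2]{AB}. Deciding the truth of a quantified Boolean formula without free variables is PSPACE-complete. Moreover, for every language in PSPACE and every $k$, its words of length $k$ are defined by a quantified Boolean formula with $k$ free variables and of length polynomial in $k$.

\begin{theorem}\label{thm:complexity}
The following statements hold:
\begin{enumerate}[(i)]
\item if $\a>1$, then the ordering problem and the value problem are PSPACE-complete;
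\item if $\a>1$, then $\PS\subseteq\mathrm{P/poly}$ is necessary and sufficient for every model to have a Boolean circuit, of size bounded by a fixed polynomial in the length of the model, that maps each state $x\in\{0,\ldots,NM\}$ to an action optimal at step $0$;
\item if $\a\in[0,1]$, then the value problem is in $\mathrm{NP}^{\mathrm{PP}}$ and the ordering problem is in $\PNP$.
\end{enumerate}
\end{theorem}

The inclusion in (ii) would collapse PSPACE to the second level of the polynomial hierarchy; see Karp and Lipton~\cite{KL}. By (iii), statement (i) does not extend to any $\a\le1$ unless the counting hierarchy collapses. The arguments for (ii) and (iii) follow those of Liberatore~\cite{Lib} and Littman et al.~\cite{LGM} for succinctly represented planning problems.

\begin{proof}
(i) By Lemma~\ref{lm:concave}, it suffices to consider orders up to integer levels in $[0,NM]$. Thus all the states visited have polynomial length. If $Q$ is a common denominator of $\a$ and the data, then $Q^{2t}v_t$ is integer-valued, and its values at these states have polynomial length. A depth-first evaluation of \eqref{eq:v} and \eqref{eq:G} has depth $N$. It computes $v_N(x)$ and the smallest optimal action in polynomial space.

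Theorem~\ref{thm:main} with $k=0$ shows that the ordering problem is PSPACE-hard. In the same model, let $z^*:=A_n-x^\circ$. By \eqref{eq:VD},
\begin{equation}\label{eq:gap}
u_N(x^*)=V_n(z^*)=
\begin{cases}K+p_nz^*&\text{if $\Phi$ is true,}\\ K+p_nz^*-\e_n/2&\text{if $\Phi$ is false.}\end{cases}
\end{equation}
The difference $v_N-u_N$ is given by \eqref{eq:pu}, and PSPACE is closed under complementation. So the value problem is PSPACE-hard.

(ii) Suppose that such circuits exist. Take a language in PSPACE, and apply Theorem~\ref{thm:main} to the formula defining its words of length $k$. Add $x^*$ to the input, apply the circuit for this model, and test whether the action is positive. This gives a circuit of polynomial size for the words of length $k$. Conversely, the digits of the smallest optimal action are computable in polynomial space. If $\PS\subseteq\mathrm{P/poly}$, then they have circuits of polynomial size.

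(iii) By Theorem~\ref{thm:known} and Lemma~\ref{lm:concave}, some optimal policy is described, on the states reachable from $x$, by $2N$ integers of polynomial length. Guess these integers. After multiplication by a common denominator, the cost of the policy is a sum, over all demand sequences, of nonnegative integers computable in polynomial time. It is therefore a \#P function, and the value problem is in $\mathrm{NP}^{\mathrm{PP}}$. Binary search now finds $v_N$ and $v_{N-1}$ at any given states. By \eqref{eq:v} and \eqref{eq:G}, this decides the ordering problem.
\end{proof}

The initial state in the proof of (i) is chosen by the reduction. The next theorem shows that the optimal cost remains hard to compute when the system starts empty.

\begin{theorem}\label{thm:zero}
If $\a>1$, then computing $v_N(0)$ is PSPACE-hard under polynomial-time Turing reductions.
\end{theorem}

\begin{proof}
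Consider the model in \eqref{eq:gap}. Define
\[
T_{-1}(z):=bz^+,\qquad T_t(z):=V_t(z)+\a\E[T_{t-1}(z-Y)],\quad t=0,\ldots,n.
\]
These functions vanish for $z\le0$, and $V_n(z^*)=T_n(z^*)-\a\E[T_{n-1}(z^*-Y)]$. By \eqref{eq:gap}, it suffices to compute $T_{t-1}(\zeta)$ with an error less than $\e_n/(4+4\a)$, for $t\in\{n,n+1\}$ and a given integer $\zeta\in(0,M]$.

Modify the demand so that it equals $M+\zeta$ with probability $\eta$ and otherwise is distributed as $D$. Mark the functions of the modified model by tildes, and keep the original $M$ in the definition of the deficit. Then \eqref{eq:V} and \eqref{eq:C} hold with $Y$ replaced by $-\zeta$ with probability $\eta$. Below, the constants in $O(\cdot)$ are at most $2^{\mathrm{poly}}$, where poly denotes a fixed polynomial in the length of $\Phi$. Each smallness requirement on $\eta$ is met by a number of polynomial length.

For $t\le n+1$ and $z\le(2n+3-t)M$, the functions $V_t,C_t,\tilde V_t,\tilde C_t$ are $O(1)$. Taking a minimum does not increase uniform distances. Hence induction gives $\tilde C_t-C_t=O(\eta)$ and $\tilde V_t-V_t=O(\eta)$ in this range.

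Let $z\le0$. Then $\tilde C_t(z)=O(\eta)<K$, and so $\tilde V_t(z)=\tilde C_t(z)$. We have $\tilde C_0(z)=\eta\a T_{-1}(z+\zeta)$ and
\[
\tilde C_t(z)=(1-\eta)\a\E[\tilde C_{t-1}(z-Y)]+\eta\a\tilde V_{t-1}(z+\zeta),\qquad t\ge1.
\]
By induction, $\tilde C_t(z)=\eta\a T_{t-1}(z+\zeta)+O(\eta^2)$.

Now let $t\in\{n,n+1\}$. Zero inventory corresponds to $z=(t+1)M$. By \eqref{eq:C}, \eqref{eq:stop}, and \eqref{eq:big},
\[
C_t(z)\ge bM+V_{t-1}(z)\ge bM+K>K+p_tz.
\]
So $a=z$ is the unique optimal action in the original model. The costs of all the actions have a common denominator of polynomial length. Thus this action remains optimal for small $\eta$, and
\[
\tilde u_{t+1}(0)=K+p_t(t+1)M+\eta\a T_{t-1}(\zeta)+O(\eta^2).
\]
In view of \eqref{eq:pu}, the value $\tilde v_{t+1}(0)$ determines $T_{t-1}(\zeta)$ with an error $O(\eta)$, which can be made as small as required.
\end{proof}

\section{A single increase of the setup cost}\label{sec:single}

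For $\a>1$ the discounted setup cost increases in every period. In this section $\a=1$ and $\X=\Z$, and the setup cost changes only once: it equals $K$ at steps $0,\ldots,N-2$ and $\rho K$ at step $N-1$. The other costs are constant. The demands are independent and take finitely many nonnegative integer values, but their distributions may depend on the period. If $\rho\le1$ and $h_->\bar c$, then Scarf's argument gives an optimal $(s,S)$ rule at each step.

\begin{theorem}\label{thm:single}
Fix rational numbers $\rho>1$, $\bar c>0$, and $h_+>0$. Given $\Phi$ with $k$ free variables, one can compute in polynomial time such a model with $h_->\bar c$, and an integer $x^*$, with the following property. For $0\le j<2^k$, the optimal action at step $0$ at the state $x^*+j$ is unique, and it is positive if and only if $\Phi(j)$ is true. The ordering problem for these models is PSPACE-complete.
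\end{theorem}

\begin{proof}
Take the scheme of Lemma~\ref{lm:qbf}. Adding a constant to all the elements of $\Lambda_t$ only translates $f_t,\ldots,f_n$. After changing $x^\circ$, we may therefore assume that all these elements are positive. Define $R_t$ as in Section~\ref{sec:structure}, with $R_n:=x^\circ+2^k$.

Let $A$ be a large integer. The constants in $O(\cdot)$ below do not depend on $A$. They, and the lower bounds required of $A$, are at most $2^{\mathrm{poly}}$. Recall that $p_0=\bar c+h_+$ and $p_1=\bar c+2h_+$. Put $N:=n+1$ and
\[
q_1:=\frac{1+\rho}{2\rho},\quad\e_1:=h_++(1-q_1)p_0,\quad K:=\frac{2\e_1(A-1)}{\rho-1},\quad H:=AK,
\]
with $h_-:=H-h_+$. Then $q_1\rho K=K+\e_1(A-1)$. For $t=2,\ldots,n$, let $\bar d_t:=\max\Lambda_t$, let $\mu_t$ be the average of $\bar d_t-d$ over $d\in\Lambda_t$, and put
\[
\e_t:=\frac{\e_{t-1}}{|\Lambda_t|},\qquad\tau_t:=\frac{p_1\mu_t+\e_t\theta_t}A,\qquad q_t:=\frac{h_++\tau_t}H.
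\]
Let $D^{(t)}$ be the demand when $t+1$ periods are left. Set $D^{(0)}:=A$. Let $D^{(1)}$ equal $A$ with probability $q_1$ and $0$ otherwise. For $t\ge2$, let $D^{(t)}$ equal $3A$ with probability $q_t$ and otherwise be uniform on $\Lambda_t$.

Let $g_0(x):=\bar cx$. For $t\ge1$, let $g_t(x)$ be $v_t(x)+\bar cx$ minus its minimum. Up to an additive constant,
\begin{equation}\label{eq:Gn}
G_t(y)=h_+y+\E[H(D^{(t)}-y)^++g_t(y-D^{(t)})].
\end{equation}
Put $S_t:=2A+\bar d_2+\cdots+\bar d_t\le3A$ and $L_t:=K/(2^t|\Lambda_2|\cdots|\Lambda_t|)$. We prove by induction on $t=1,\ldots,n$ that $S_t$ is the unique minimizer of $G_t$ and that:
\begin{enumerate}[(a)]
\item $g_{t+1}(y)=K$ for $y\le0$, and $g_{t+1}(y)\ge L_t$ for $y<S_t$;
\item $g_{t+1}(y)\ge\sigma_t(y-S_t)$ for $y\ge S_t$, with equality if $y\le3A$, where $\sigma_t=p_1+O(1/A)$;
\item $K-g_{t+1}(A+x)=\e_tf_t^+(x)+O(1/A)$ for $|x|\le R_t$.
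\end{enumerate}

Since $H\ge\rho K+p_0$, we have $g_1(y)=\rho K$ for $y<A$ and $g_1(y)=p_0(y-A)$ for $y\ge A$. By \eqref{eq:Gn}, the difference $G_1(A+x)-G_1(2A)$ equals $p_1(x-A)$ for $x\ge A$ and $K+\e_1(x-1)$ for $0\le x<A$. For $x<0$ it is at least $(q_1H-h_+)|x|+\rho K-\e_1A\ge K$. Hence $g_2(y)=K-\e_1I_{\{y=A\}}$ for $y<2A$, and $g_2(y)=p_1(y-2A)$ for $y\ge2A$. This proves the claims for $t=1$.

Let $t\ge2$ and $\lambda_t:=(1-q_t)/|\Lambda_t|$. By (a) and the inequality $H\ge K$, we have $Hx^-+g_t(x)\ge K-Hx$ for all integers $x$, with equality for $x\le0$. Apply this with $x=y-3A$ in \eqref{eq:Gn}. After a constant is added to $G_t$, we obtain
\[
G_t(y)\ge-\tau_ty+\lambda_t\sum_{d\in\Lambda_t}[H(d-y)^++g_t(y-d)],
\]
with equality for $y\le3A$. In particular, (b) gives $G_t(S_t)=-\tau_tS_t+p_1\mu_t+O(1/A)$.

For $y\ge S_t$, it follows that $G_t(y)-G_t(S_t)\ge\sigma_t(y-S_t)$, with equality if $y\le3A$, where $\sigma_t:=(1-q_t)\sigma_{t-1}-\tau_t>0$. For $y<S_t$, the term with $d=\bar d_t$ gives
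\[
G_t(y)-G_t(S_t)\ge\lambda_tL_{t-1}-O(1)\ge L_t.
\]
For $y\le0$ this difference is at least $(1-q_t)H-O(1)\ge K$. Thus $S_t$ is the unique minimizer, $g_{t+1}(y)=\min\{K,G_t(y)-G_t(S_t)\}$ for $y<S_t$, and (a) and (b) hold.

Finally, let $|x|\le R_t$. Then $A+x\ge\bar d_t$, and
\begin{align*}
K+G_t(S_t)-G_t(A+x)={}&q_tK+p_1\mu_t-\tau_t(S_t-A-x)\\
&+\lambda_t\sum_{d\in\Lambda_t}\big(K-g_t(A+x-d)\big)+O(1/A).
\end{align*}
Here $q_tK=O(1/A)$ and $\tau_t(S_t-A-x)=p_1\mu_t+\e_t\theta_t+O(1/A)$. By (c) for $t-1$ and \eqref{eq:scheme},
\begin{equation}\label{eq:last}
K+G_t(S_t)-G_t(A+x)=\e_tf_t(x)+O(1/A).
\end{equation}
Taking positive parts gives (c). Since $\lambda_t|\Lambda_t|\le1$, the errors accumulate only additively. This completes the induction.

Choose $A$, of polynomial length, so that the error in \eqref{eq:last} for $t=n$ is less than $\e_n/2$. Then $x^*:=A+x^\circ$ has the required property, and the case $k=0$ gives PSPACE-hardness. It is never useful to order beyond the sum of the largest remaining demands. So membership in PSPACE follows as in the proof of Theorem~\ref{thm:complexity}(i).
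\end{proof}

\end{document}
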